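# Sharp Complexity Thresholds for Non-Convex Sparse Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when least-squares temporal-difference (LSTD) policy evaluation with the projective minimax concave (PMC) penalty, as proposed by Suzuki and Slavakis, can be carried out efficiently. Let $\gamma$ be the discount factor, $\kappa\le1$ the concavity of the penalty relative to the feature Gram matrix, $q$ the dimension of the debiasing subspace, and $1-\varrho$ a lower bound on the spectral gap of the on-policy data. If $q=1$ or $\kappa+\gamma\varrho\le1$, an exact solution is computed in polynomial time. For all other parameter values the problem is PPAD-complete, already with $q=2$ and orthogonal features. If $q$ may grow, even a constant residual is PPAD-hard to reach. The boundary of tractability differs from that of monotonicity, which is $\kappa+\gamma=1$. Beyond the latter, the weak Minty variational inequality, on which the existing guarantee of exact convergence rests, can fail and is coNP-hard to test. For linearly independent features and almost every loss, it is equivalent to uniqueness of the solution.

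## I. Introduction

Policy evaluation is the inner step of many reinforcement-learning (RL) methods. In the batch setting with linear function approximation, it is commonly performed by LSTD [2], which solves a linear system built from sampled transitions. When many features are irrelevant, a sparsity-inducing penalty is added to the regression step. The result is a fixed-point problem rather than a minimization, so convexity of the regression step does not settle its tractability.

### A. Non-convex feature selection in RL

With the $\ell_1$ penalty [3], the fixed-point problem is a linear complementarity problem (LCP) [4], and on on-policy data it is governed by a contraction [5]. To reduce the bias of the $\ell_1$ norm, Suzuki and Slavakis [1] use the PMC penalty [7], a variant of the minimax concave (MC) penalty [6]. They confine its concavity to a subspace of tunable dimension $q$, and apply forward-reflected-backward splitting (FRBS) [8] to the resulting non-monotone inclusion.

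Two guarantees are given in [1]. With summable step sizes the iterates have a limit, which need not be a solution. Under the weak Minty variational inequality (MVI) [9] with a small enough parameter, their cluster points are solutions. When the RL problem satisfies the weak MVI is left open. The following question therefore remains: *how much non-convexity, and in how many directions, can any efficient algorithm handle?*

### B. Contributions

The question is answered for on-policy data, as summarized in Table I. The lower bounds apply a fortiori to the unrestricted data of [1].

1. An exact polynomial-time algorithm is given for $q=1$, and for every $q$ when $\kappa+\gamma\varrho\le1$ (Theorems 7 and 13). It needs no Minty-type condition. For $\gamma=0.99$ and $\varrho=1/2$ it covers $\kappa\le0.505$, whereas monotonicity is guaranteed only for $\kappa\le0.01$.
2. In all remaining cases the problem is shown to be PPAD-complete (Theorem 7). For the MC penalty, hardness persists at constant accuracy and on randomly sampled trajectories (Theorem 8 and Remark 9).
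3. The weak MVI is characterized for generic losses. It holds for all on-policy data exactly when $\kappa+\gamma\le1$, and otherwise it is coNP-hard to test (Theorem 10).

**Table I. The three regimes.**

| Parameters | Finding a solution | Weak MVI |
|---|---|---|
| $\kappa+\gamma\le1$ | polynomial time | always holds |
| $\kappa+\gamma>1$, and either $q=1$ or $\kappa+\gamma\varrho\le1$ | polynomial time | coNP-hard to test |
| $\kappa+\gamma\varrho>1$ and $q\ge2$ | PPAD-complete | coNP-hard to test |

### C. Prior art on the complexity of non-monotone problems

Ellipsoid-type methods have recently been developed under the Minty condition [10], [11], and [10] shows that testing this condition for general variational inequalities is coNP-hard. These methods do not cover the second row of Table I, where even the weak MVI can fail.

The closest results concern bimatrix games. Rank-one games are solved by bisection over a parametric linear program [12], while rank-three games are PPAD-hard [13]. The idea of bisecting over a parametric tractable problem is taken from [12]. The idea of closing a feed-forward complementarity system through two variables is taken from [13]. In quadratic programming, the number of negative eigenvalues is a classical complexity parameter [14], [15]. The gates used for constant accuracy follow the reductions to threshold games [16], [17]. Treating the constant function separately from the other modes of a chain is familiar from average-cost TD learning [18].

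The new elements are the identification of the exact boundary, the algorithm for the PMC inclusion, and the realization of circuits by on-policy data arbitrarily close to that boundary.

### D. Structure of the manuscript

Section II collects definitions and cited facts, and Section III states the main results. Section IV presents the algorithm, and Section V presents the construction behind the lower bounds. Section VI concludes. All proofs are in the appendices.

## II. Preliminaries

Write $t_+:=\max\{t,0\}$ and $\operatorname{Soft}_\tau(t):=(t-\tau)_+-(-t-\tau)_+$. Both act entrywise on vectors. The all-ones vector is $\mathbf 1$, and $e_1$ is the first standard basis vector. The notation $0\le x\perp y\ge0$ means that $x,y\ge0$ and $x^\top y=0$. The *index* $\operatorname{ind}M$ of a square matrix is the number of negative eigenvalues of $M_{\rm s}:=(M+M^\top)/2$. In statements on complexity, all inputs are rational and encoded in binary.

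### A. Background on LSTD

Fix a policy $\pi$, a discount factor $\gamma\in(0,1)$, and a feature map $\phi$ with values in $\mathbb R^n$. The $i$th of $m$ sampled transitions gives the state-action pairs $z_i=(s_i,a_i)$ and $z_i'=(s_i',\pi(s_i'))$. Let $\Phi$ and $\Phi'$ have rows $\phi(z_i)^\top$ and $\phi(z_i')^\top$, let $g\in\mathbb R^m$ collect the one-step losses, and set
$$\Omega:=\Phi^\top(\Phi-\gamma\Phi'),\qquad b:=\Phi^\top g .$$

The data are called *on-policy* if $(z_i')_{i=1}^m$ is a permutation of $(z_i)_{i=1}^m$. A closed trajectory of $\pi$ has this property. So does a set of episodes that end in a terminal pair with zero features, once transitions from that pair to the initial pairs are appended. These extra transitions change neither $\Omega$ nor $b$.

### B. Background on complexity and polyhedral maps

PPAD is the class of search problems for which computing a Nash equilibrium of a bimatrix game is complete. A *linear circuit* is a straight-line program that uses rational constants, addition, maximum, and multiplication by rational constants.

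**Fact 1** ([19], [13]). *Given a linear circuit that maps a rational box into itself, computing an exact fixed point is in PPAD. It is PPAD-hard for the box $[0,1]^2$.*

An instance of Pure-Circuit consists of nodes, each of which is the output of exactly one gate. Cycles are allowed. Values in $\{0,1,\bot\}$ must be assigned to the nodes so that the following hold.

- A NOT gate maps input $0$ to $1$ and input $1$ to $0$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Fact 2** ([16, Corollary 2.3]). *Pure-Circuit is PPAD-complete, even if every node is the input of exactly one gate.*

**Fact 3** ([20], [21]). *If $x^\top Hx\ge0$ for all $x$ and the LCP $0\le x\perp Hx+r\ge0$ is solvable, a solution can be computed in polynomial time by convex quadratic programming. A linear program with a finite optimum can be solved in polynomial time, and its optimal value has polynomial encoding length.*

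**Fact 4** ([22]). *Let the graph of $F:\mathbb R^n\to2^{\mathbb R^n}$ be a finite union of convex polyhedra, and let $F^{-1}(0)\ne\emptyset$. There exist $L,r>0$ such that $\operatorname{dist}(w,F^{-1}(0))\le L\|v\|_2$ whenever $v\in F(w)$ and $\|v\|_2\le r$.*

## III. Main Results

### A. Problem formulation

Let $\mu,\tau>0$ be the parameters of the PMC penalty, and let $P$ be the orthogonal projection onto its debiasing subspace. The matrix $P$ is part of the input. Set $\nu:=\mu/\tau$ and $M:=\Omega-\nu P$.

**Problem 5** ([1, Problem 3]). *Find $w\in\mathbb R^n$ such that $0\in F(w):=T(w)+\mu\,\partial\|\cdot\|_1(w)$, where*
$$T(w):=Mw-b+\nu P\operatorname{Soft}_\tau(Pw).\tag{1}$$

A point $w$ is a *$\delta$-solution* if $\|v\|_\infty\le\delta\mu$ for some $v\in F(w)$.

Fix rational numbers $\gamma\in(0,1)$ and $\kappa,\varrho\in(0,1]$. For an integer $q\ge1$, let $\mathscr C_q$ be the class of instances that satisfy the following.

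**Assumption 6.**

(a) The data are on-policy.

(b) $\sum_if(z_i)f(z_i')\le\varrho\sum_if(z_i)^2$ for every real function $f$ with $\sum_if(z_i)=0$.

(c) $\operatorname{rank}P=q$ and $\nu P\preceq\kappa\,\Phi^\top\Phi$.

Condition (b) says that the average of the empirical chain and its time reversal has second eigenvalue at most $\varrho$. For $\varrho=1$ it follows from (a).

In [1], $P$ projects onto the $q$ leading eigenvectors of $\Phi^\top\Phi$. Condition (c) then reads $\mu/\tau\le\kappa\lambda_q$, where $\lambda_q$ is the $q$th largest eigenvalue. Thus $\kappa\le1$ is exactly the range allowed by [1, Proposition 4].

### B. The complexity of Problem 5

**Theorem 7.** *Every instance in $\mathscr C_q$ has a solution, and the following hold.*

(i) *If $q=1$ or $\kappa+\gamma\varrho\le1$, an exact solution can be computed in polynomial time, uniformly in $q$.*

(ii) *For every fixed $q\ge2$, if $\kappa+\gamma\varrho>1$, computing an exact solution is PPAD-complete.*

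*Proof.* See Appendix E. ∎

For fixed $q$, hardness requires high accuracy (Remark 14). This is no longer so when $q=n$, in which case the PMC penalty is the MC penalty.

**Theorem 8.** *If $\kappa+\gamma\varrho>1$, there is a constant $\delta=\delta(\gamma,\kappa,\varrho)>0$ such that computing a $\delta$-solution is PPAD-hard over the instances that satisfy Assumption 6 with $q=n$.*

*Proof.* See Appendix E. ∎

Hence, unless all of PPAD is solvable in polynomial time, no step-size rule for FRBS and no other method attains a small constant residual in polynomial time throughout the parameter range of [1].

**Remark 9.** The hard instances of Theorems 7 and 8 consist of one closed trajectory of a process with a single action. The columns of $\Phi$ are orthogonal, $P$ is the leading eigenprojection used in [1], and $Q^\pi$ lies in the span of the features. All input numbers are ratios of polynomially bounded integers.

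In Theorem 8 the trajectory need not be chosen adversarially. The reduction succeeds with probability at least $0.99$ on a stationary random trajectory of length $O(n^6)$ from the same chain, with $\mu$ scaled in proportion to the length (Appendix E).

### C. The weak MVI

The operator $F$ satisfies the *weak MVI* if there exist a solution $w^*$ and $\varpi>0$ such that
$$\langle v,w-w^*\rangle\ge-\tfrac\varpi2\|v\|_2^2\qquad\text{whenever }v\in F(w).\tag{2}$$
In [1] this is required of a positive multiple of $F$, which only rescales $\varpi$.

**Theorem 10.** *Under Assumption 6, the following hold.*

(i) *If $\kappa+\gamma\le1$, then $F$ is monotone, so (2) holds for every solution $w^*$ and every $\varpi>0$.*

(ii) *Let $\Phi$ have full column rank. If the solution is unique, the weak MVI holds. With the other data fixed, the converse is true for Lebesgue-almost every $b$.*

(iii) *If $\kappa+\gamma>1$, then for every fixed $q\ge1$ it is coNP-hard to decide whether an instance in $\mathscr C_q$ satisfies the weak MVI. The same is true of deciding whether its solution is unique.*

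*Proof.* See Appendix F. ∎

**Remark 11.** Part (i) is an elementary extension of the $\ell_1$ case [5]. Fast mixing does not enlarge its range, because constant functions never decorrelate. For example, take the single feature $\phi\equiv1$, $\tau=1$, $\mu=\kappa m$, and a mean loss $\bar g\in(1-\gamma,\kappa)$. On any chain there are three solutions:
$$0,\qquad \frac{\kappa-\bar g}{\kappa+\gamma-1},\qquad \frac{\bar g}{1-\gamma}.$$
The constant functions form only one direction, however, and the next section shows that one such direction can be handled.

## IV. Solving Inclusions of Index One

In $F$, only the linear term $Mw$ can fail to be monotone. The next lemma bounds the number of directions in which it fails.

**Lemma 12.** *Under Assumption 6, the following hold.*

(i) *$\langle T(w),w\rangle\ge-B$ for all $w$, where $B:=(\|g\|_2^2+n\mu\tau)/(2(1-\gamma))$.*

(ii) *$\operatorname{ind}M\le q$. Moreover, $\operatorname{ind}M=0$ if $\kappa+\gamma\le1$, and $\operatorname{ind}M\le1$ if $\kappa+\gamma\varrho\le1$.*

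*Proof.* See Appendix A. ∎

Suppose that $M_{\rm s}+aa^\top\succeq0$ for some $a\in\mathbb R^n$. For each $t\in\mathbb R$, the operator
$$F_t(w):=F(w)+2a(a^\top w-t)\tag{3}$$
is then monotone, and a zero of $F_t$ with $a^\top w=t$ solves Problem 5. The zeros of $F_t$ are the vectors $w=w^+-w^-$ obtained from the LCP
$$0\le w^\pm\perp\mu\mathbf 1\pm y\ge0,\qquad 0\le p^\pm\perp\nu(p^\pm\mp Pw+\tau\mathbf 1)\ge0,\tag{4}$$
where
$$y:=Mw-b+\nu P(p^+-p^-)+2a(a^\top w-t).$$
Indeed, the conditions on $p^\pm$ force $p^\pm=(\pm Pw-\tau\mathbf 1)_+$, and those on $w^\pm$ express $-y\in\mu\,\partial\|\cdot\|_1(w)$.

> **Algorithm 1: Bisection over monotone inclusions**
>
> 1. Find a rational $a$ with $M_{\rm s}+aa^\top\succeq0$. Set $R:=1+\|a\|_\infty B/\mu$ and $[t_{\rm lo},t_{\rm hi}]:=[-R,R]$.
> 2. Repeat $N$ times: set $t:=(t_{\rm lo}+t_{\rm hi})/2$ and solve (4). If $a^\top w\ge t$, set $t_{\rm lo}:=t$. Otherwise, set $t_{\rm hi}:=t$.
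> 3. In each complementary pair of (4), fix to zero one member that vanished in the last solution. Minimize $|a^\top w-t|$ subject to the resulting linear constraints, with $t$ free. Return $w$.

**Theorem 13.** *Consider any instance of Problem 5, on-policy or not, with $\operatorname{ind}M\le1$ and a given bound $\langle T(w),w\rangle\ge-B$. For some $N$ polynomial in the input length, Algorithm 1 returns an exact solution in polynomial time.*

*Proof.* See Appendix B. ∎

**Remark 14.** The subproblems (3) also fall within the constant-step theory of FRBS [8].

For a general index $k$, the same device gives approximate solutions by enumeration, in the spirit of [15]. Under Assumption 6, a $\delta$-solution is obtained from at most $(1+12B/(\delta\mu\tau))^k$ monotone subproblems (Appendix B). This explains why Theorem 7(ii) concerns exact solutions and why Theorem 8 lets $q$ grow.

## V. Encoding Circuits in a Trajectory

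The lower bounds use two kinds of features. On a feature inside the debiasing subspace, the concavity of the penalty is made to cancel the diagonal part of $\Omega$, so that its weight acts as a threshold gate. On a feature outside that subspace, the $\ell_1$ norm acts as a rectifier.

Let $1\le k\le p$. Let $C\in\mathbb Z^{p\times p}$ have absolute row and column sums at most an integer $d\ge1$, and let $c\in\mathbb R^p$. For $\epsilon,\vartheta>0$, consider the following system in $x\in\mathbb R^p_+$, where $u:=Cx+c$:
$$i\le k:\qquad u_i\le0\ \text{ if }x_i=0,\qquad \vartheta\epsilon u_i=(x_i-1)_+\ \text{ if }x_i>0;\tag{5a}$$
$$i>k:\qquad x_i=\epsilon\,(u_i)_+ .\tag{5b}$$

**Proposition 15.** *Let $k\le q$. Suppose that either (A) $\kappa+\gamma\varrho>1$, or (B) $k=1$ and $\kappa+\gamma>1$. In time polynomial in $p,q,d$, one can construct a trajectory, features, and a penalty that satisfy Assumption 6, with $\Phi$ of full column rank, together with constants $\epsilon,\vartheta>0$ and a positive diagonal matrix $D$, such that the following holds.*

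*Whenever $\|c\|_\infty\le d$ and*
$$b_i=\mu(1+\vartheta\epsilon D_{ii}c_i)\quad(i\le p),\qquad b_i=0\quad(i>p),\tag{6}$$
*a vector $w$ solves Problem 5 if and only if $Dw=(x,0)$ for a solution $x$ of (5).*

*Every $b$ is realized by a one-step loss, $D_{ii}=1$ for $i\le k$, and $\epsilon\le1/(4d)$ depends only on $\gamma,\kappa,\varrho,d$. In case (A), $\vartheta=1$.*

*Proof.* See Appendix C. ∎

The rectifiers in (5b) attenuate their inputs by the factor $\epsilon$. This does no harm, because on $[0,1]$ condition (5a) depends only on the sign of $u_i$.

**Lemma 16.** *Given a linear circuit $f:\mathbb R^k\to\mathbb R^k$, one can compute in polynomial time an integer $p$, a matrix $C\in\{0,\pm1,\pm2\}^{p\times p}$, and $c\in\{0,1\}^p$ with the following property. For every $\epsilon>0$ there is $\Lambda>0$ such that, for each $x^0=(x_1,\dots,x_k)\in\mathbb R^k_+$, (5b) determines the other coordinates of $x$ uniquely, and then*
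$$(u_1,\dots,u_k)=\Lambda f(x^0).$$

*Proof.* See Appendix D. ∎

## VI. Conclusions

The worst-case complexity of PMC-regularized LSTD on on-policy data was determined for all values of $\gamma,\kappa,\varrho$, and $q$. Monotonicity can be lost through the constant mode of the chain, whereas hardness requires a second slow mode and a second direction of concavity. Between the two thresholds the problem is solvable in polynomial time, although the weak MVI may fail.

Open directions include (i) the statistical quality of the solution returned by Algorithm 1 when several exist, and (ii) the complexity for reversible chains and fixed $q\ge2$, where $\Omega$ is symmetric and the feed-forward construction does not apply.

## Appendix A. Existence of Solutions and Proof of Lemma 12

**Lemma A.1.** *Let $S:\mathbb R^n\to\mathbb R^n$ be continuous with $\langle S(w),w\rangle\ge-B'$ for all $w$. Let $\Pi$ be the projection onto $[-R',R']^n$, where $R'>B'/\mu$. Every fixed point of $w\mapsto\Pi(\operatorname{Soft}_\mu(w-S(w)))$ is a zero of $S+\mu\,\partial\|\cdot\|_1$. In particular, a zero with $\|w\|_1\le B'/\mu$ exists.*

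*Proof.* The map $\Pi\circ\operatorname{Soft}_\mu$ is the proximity operator of the sum of $\mu\|\cdot\|_1$ and the indicator function of the box. A fixed point therefore satisfies $0\in S(w)+\mu\,\partial\|\cdot\|_1(w)+\zeta$ for some vector $\zeta$ normal to the box at $w$.

Since $\langle\zeta,w\rangle\ge0$, taking the inner product with $w$ gives $\mu\|w\|_1\le B'$. Hence $w$ is interior to the box and $\zeta=0$. A fixed point exists by Brouwer's theorem. ∎

*Proof of Lemma 12.* (i) Assumption 6(a) gives $\|\Phi'w\|_2=\|\Phi w\|_2$, so
$$w^\top\Omega w\ge(1-\gamma)\|\Phi w\|_2^2.\tag{A.1}$$
Rewrite (1) as
$$T(w)=\Omega w-b-\nu P\big(Pw-\operatorname{Soft}_\tau(Pw)\big).\tag{A.2}$$
The entries of the vector in parentheses lie in $[-\tau,\tau]$. By Assumption 6(c), $\mu\sqrt n\,\|Pw\|_2\le\sqrt{n\mu\tau}\,\|\Phi w\|_2$. Therefore
$$\langle T(w),w\rangle\ge(1-\gamma)\|\Phi w\|_2^2-\big(\|g\|_2+\sqrt{n\mu\tau}\big)\|\Phi w\|_2\ge-B.$$

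(ii) If a quadratic form is nonnegative on a subspace of codimension $j$, its index is at most $j$. By (A.1), $w^\top Mw\ge0$ on the null space of $P$, which gives $\operatorname{ind}M\le q$. Assumption 6(c) also yields
$$w^\top Mw\ge(1-\kappa)\|\Phi w\|_2^2-\gamma\langle\Phi w,\Phi'w\rangle.$$
The right-hand side is always at least $(1-\kappa-\gamma)\|\Phi w\|_2^2$. By Assumption 6(b), it is at least $(1-\kappa-\gamma\varrho)\|\Phi w\|_2^2$ on the subspace $\{w:\mathbf 1^\top\Phi w=0\}$. ∎

## Appendix B. Proof of Theorem 13

*The vector $a$.* Symmetric Gaussian elimination gives, in polynomial time, a representation $M_{\rm s}=\sum_i\alpha_il_il_i^\top$ with rational $\alpha_i$ and linearly independent rational $l_i$. By Sylvester's law of inertia, at most one $\alpha_i$ is negative. Take $a:=(1+|\alpha_i|)l_i$ for that $i$, or $a:=0$ if there is none.

*The subproblems.* Since $2(a^\top w)(a^\top w-t)\ge-t^2/2$, Lemma A.1 shows that $F_t$ has a zero. In the quadratic form of the LCP (4), the cross terms between $w$ and $p^\pm$ cancel. What remains is
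$$w^\top(M+2aa^\top)w+\nu\|p^+\|_2^2+\nu\|p^-\|_2^2\ge0.$$
By Fact 3, (4) is solvable in polynomial time.

*Continuity.* Let $w$ and $w'$ be zeros of $F_t$ and $F_{t'}$, and put $\Delta:=w-w'$. The maps $\partial\|\cdot\|_1$ and $P\operatorname{Soft}_\tau(P\,\cdot)$ are monotone, so
$$0\ge\Delta^\top M\Delta+2(a^\top\Delta)^2-2(t-t')a^\top\Delta\ge(a^\top\Delta)^2-2(t-t')a^\top\Delta.\tag{B.1}$$
Thus $\chi(t):=a^\top w$ does not depend on the zero chosen, and $\chi$ is $2$-Lipschitz.

*The initial bracket.* A zero $w$ of $F_t$ satisfies
$$\mu\|w\|_1+2\chi(t)(\chi(t)-t)\le B.$$
Suppose that $\chi(t)\ge t>0$ or $\chi(t)\le t<0$. The second term is then nonnegative, so $|t|\le|\chi(t)|\le\|a\|_\infty B/\mu<R$. Hence $\chi(R)<R$ and $\chi(-R)>-R$.

The bisection therefore always retains a root of the $3$-Lipschitz function $\chi(t)-t$. The last value of $t$ is an endpoint of an interval of length $2R\,2^{-N}$ that contains a root. Consequently,
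$$|\chi(t)-t|\le6R\,2^{-N}.\tag{B.2}$$

*Rounding.* In step 3, $t$ is a variable, so the size of the linear program does not depend on $N$. By Fact 3, there is a polynomial $\ell$ in the input length such that the optimal value is either zero or at least $2^{-\ell}$, whichever members are fixed.

Choose $N$ with $6R\,2^{-N}<2^{-\ell}$. The last solution of step 2 is feasible, so (B.2) forces the optimal value to be zero. An optimal point solves (4) with $a^\top w=t$, and hence $0\in F(w)$. ∎

*Proof of the bound in Remark 14.* By (A.1), $M_{\rm s}\succeq-\nu I$. The negative eigenpairs of $M_{\rm s}$ thus give $A\in\mathbb R^{n\times k}$ with $M_{\rm s}+AA^\top\succeq0$ and $\|A\|_2^2\le\nu$. Replace $a$ by $A$ in (3), with $t\in\mathbb R^k$. As above, zeros exist and $\chi$ is $2$-Lipschitz.

A solution $w^*$ from Lemma A.1 gives a fixed point $t^*=A^\top w^*$ of $\chi$ in the ball of radius $\sqrt\nu B/\mu$. At a zero of $F_t$, the operator $F$ contains $2A(t-\chi(t))$, whose norm is at most $6\sqrt\nu\,\|t-t^*\|_2$. It suffices to let $t$ range over a net of that ball with mesh $\delta\mu/(6\sqrt\nu)$. The usual volume bound gives the stated size. ∎

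## Appendix C. Proof of Proposition 15

*Constants.* In case (A), let $\beta:=(1-\kappa)/\gamma$ and $h:=0$. In case (B), let $\beta:=0$, and let $h$ be a fixed positive integer with $h^2\ge1/(\kappa+\gamma-1)$. In both cases $0\le\beta<\varrho$. Set
$$\omega:=1-\gamma\beta,\qquad \eta:=\tfrac12\min\{\omega,\varrho-\beta\},\qquad \epsilon:=\frac{\gamma\eta}{2d\omega}\le\frac1{4d}.$$

*The trajectory.* Let $n:=p+q-k$, and extend $C$ by zeros to an $n\times n$ matrix. Add nonnegative integers to the diagonal of $(|C_{ij}|+|C_{ji}|)_{ij}$ to obtain a symmetric matrix $W$ with all row sums equal to $2d$.

The states are the pairs $(i,\sigma)$ with $1\le i\le n$ and $\sigma=\pm1$, and there is one action. Define
$$\mathcal P\big((j,\sigma')\mid(i,\sigma)\big):=\beta\,1_{\{(i,\sigma)=(j,\sigma')\}}+\frac{1-\beta-\eta}{2n}+\eta\,\frac{W_{ij}+\sigma\sigma'C_{ij}}{4d}.\tag{C.1}$$
This is a convex combination of three doubly stochastic matrices, and its entries are positive. The second matrix annihilates functions of mean zero, and the third has spectral norm one. On such functions, therefore,
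$$\langle f,\mathcal Pf\rangle\le(\beta+\eta)\|f\|_2^2\le\varrho\|f\|_2^2.$$

Multiply (C.1) by a common denominator, which is $O(nd)$. The result is the adjacency matrix of a connected directed multigraph whose in-degrees and out-degrees are all equal. An Euler tour of this graph is a closed trajectory of length $m=O(n^2d)$. Its empirical distribution is uniform and its empirical chain is exactly $\mathcal P$. Thus Assumptions 6(a) and 6(b) hold.

*The features.* Let $\xi_j(i,\sigma):=\sigma1_{\{i=j\}}$. Averages over the transitions $(s,s')$ of the trajectory satisfy
$$\mathbb E\,\xi(s)=0,\qquad \mathbb E\,\xi(s)\xi(s)^\top=\frac1nI,\qquad \mathbb E\,\xi(s)\xi(s')^\top=\frac1n\Big(\beta I+\frac\eta{2d}C\Big).$$
Let $D_{ii}:=1$ for $i\le k$, $D_{ii}:=1/2$ for $k<i\le p$, and $D_{ii}:=2+nh$ for $i>p$. Set $\phi:=D\xi+he_1$ and $\bar\lambda:=m/n$. Then
$$\Phi^\top\Phi=\bar\lambda\big(D^2+nh^2e_1e_1^\top\big),$$
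$$\Omega=\bar\lambda\omega\,D(I-\epsilon C)D+\bar\lambda(1-\gamma)nh^2e_1e_1^\top .$$

Recall that $h\ne0$ only if $k=1$. The Gram matrix is diagonal and positive definite. Its $q$ leading eigenvectors span the coordinates $i\le k$ and $i>p$, and $\lambda_q=\bar\lambda(1+nh^2)$. Let $P$ project onto these coordinates, and set
$$\tau:=1,\qquad \mu:=\bar\lambda\big(\omega+(1-\gamma)nh^2\big),\qquad \vartheta:=\bar\lambda\omega/\mu\in(0,1].$$
In case (A), $\mu=\kappa\lambda_q$ and $\vartheta=1$. In case (B), the choice of $h$ gives $\mu\le\kappa\lambda_q$. Hence Assumption 6(c) holds.

Any $b$ is realized by the loss $s\mapsto\phi(s)^\top(\Phi^\top\Phi)^{-1}b$. In case (A), the features span the functions that are odd in $\sigma$. This space contains the loss and is invariant under $\mathcal P$, so it contains $Q^\pi$.

*The inclusion.* Let $b$ be as in (6). For $i>p$, row $i$ of Problem 5 reads
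$$0\in(\Omega_{ii}-\mu)w_i+\mu\operatorname{Soft}_1(w_i)+\mu\,\partial|\cdot|(w_i).$$
Since $\Omega_{ii}\ge\mu$, this is equivalent to $w_i=0$.

Let $x$ consist of the first $p$ entries of $Dw$. The other rows are equivalent to
$$\begin{aligned}\vartheta\epsilon u_i&\in\operatorname{Soft}_1(x_i)+\partial|\cdot|(x_i)-1&&(i\le k),\\ \epsilon u_i&\in x_i+(2/\vartheta)\big(\partial|\cdot|(x_i)-1\big)&&(k<i\le p).\end{aligned}\tag{C.2}$$

Each of the systems (C.2) and (5) implies
$$|x_i|\le1+\epsilon|u_i|\quad\text{for all }i.\tag{C.3}$$
Since $\epsilon\|u\|_\infty\le(\|x\|_\infty+1)/4$, either system forces $\|x\|_\infty\le5/3$ and $\epsilon\|u\|_\infty\le2/3$.

In (C.2), a negative $x_i$ would require $\epsilon u_i\le-2$, so $x\ge0$. At $x_i=0$, the same bound reduces (C.2) to $u_i\le0$. At $x_i>0$, (C.2) coincides with (5). The two systems therefore have the same solutions. ∎

## Appendix D. Proof of Lemma 16

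First, matrices $A_2,\dots,A_{L+1}$ are constructed such that the recursion
$$y^1:=(x^0,1),\qquad y^l:=(A_ly^{l-1})_+\quad(2\le l\le L)$$
gives $A_{L+1}y^L=\Lambda_0f(x^0)$ on $\mathbb R^k_+$, for a constant $\Lambda_0>0$.

Replace each maximum by $\max\{v,v'\}=v'+(v-v')_+$, and each constant by a multiple of the last entry of $y^1$. Store each gate value $v$ as the pair $(v_+,(-v)_+)$. Each layer copies all existing entries, which are nonnegative, and appends the pair for the next gate. This gives rational matrices with $\Lambda_0=1$.

Next, multiply each matrix by a common denominator of its entries. By positive homogeneity, only $\Lambda_0$ changes.

Finally, write each integer matrix as $\sum_{j=0}^r2^jA^{(j)}$, where the entries of $A^{(j)}$ lie in $\{0,\pm1\}$. Insert $r$ layers with weights in $\{0,1,2\}$ that map $y\ge0$ to $(y,2y,\dots,2^ry)$, and then apply $[A^{(0)},\dots,A^{(r)}]$. All weights now lie in $\{0,\pm1,2\}$, and the total size is polynomial.

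Let $x=(x^0,x^1,\dots,x^L)$, and define $C$ and $c$ blockwise by
$$u^1:=(x^0,1),\qquad u^l:=A_lx^{l-1}\quad(2\le l\le L),\qquad u^0:=A_{L+1}x^L.$$
By induction on $l$, (5b) is equivalent to $x^l=\epsilon^ly^l$ for all $l\ge1$. Hence $u^0=\epsilon^L\Lambda_0f(x^0)$. ∎

## Appendix E. Proofs of Theorems 7 and 8

*Proof of Theorem 7.* Existence follows from Lemmas 12(i) and A.1. Part (i) follows from Lemma 12 and Theorem 13. For $S=T$, the map in Lemma A.1 is a linear circuit, so the problem is in PPAD by Fact 1.

For hardness, let $G:[0,1]^2\to[0,1]^2$ be a linear circuit, and let $\Pi$ be the projection onto $[0,1]^2$. Apply Lemma 16 to
$$f(x^0):=G(\Pi x^0)-x^0.$$
Then apply Proposition 15 in case (A), with $k=2$ and $d=2p$. A solution of the resulting instance gives a solution $x$ of (5) with $u_i=\Lambda f_i(x^0)$ for $i=1,2$. There are three cases.

- If $x_i>1$, then $f_i(x^0)<0$, while (5a) gives $u_i>0$. This is impossible.
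- If $0<x_i\le1$, then (5a) gives $u_i=0$.
- If $x_i=0$, then $f_i(x^0)\ge0$, while (5a) gives $u_i\le0$. Hence $u_i=0$.

Thus $x^0\in[0,1]^2$ and $G(x^0)=x^0$. Fact 1 completes the proof. ∎

*Proof of Theorem 8.* Take a Pure-Circuit instance as in Fact 2, with $n$ nodes. Define $u=Cx+c$ gate by gate:

- For a NOT gate with input $j$ and output $i$, let $u_i:=2-4x_j$.
- For a NOR gate with inputs $j,j'$ and output $i$, let $u_i:=2-4x_j-4x_{j'}$.
- For a PURIFY gate with input $j$ and outputs $i,i'$, let $u_i:=4x_j-1$ and $u_{i'}:=4x_j-3$.

Apply Proposition 15 in case (A), with $k=p=q=n$ and $d=8$. Then $D=I$ and $\vartheta=1$. Let $\delta:=\epsilon/2$.

Suppose that $v\in F(x)$ with $\|v\|_\infty\le\delta\mu$. Then $x$ is an exact solution for $b+v$. By (6), it solves (5) with $c$ replaced by $c+v/(\mu\epsilon)$, which changes each entry by at most $1/2$. Hence $x\ge0$ and, for the unperturbed $u$,
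$$u_i\ge1\ \Rightarrow\ x_i\ge1,\qquad u_i\le-1\ \Rightarrow\ x_i=0.\tag{E.1}$$

Assign $0$ to node $i$ if $x_i=0$, assign $1$ if $x_i\ge1$, and assign $\bot$ otherwise. By (E.1), all NOT and NOR gates are satisfied, and every PURIFY gate copies an input in $\{0,1\}$. For an arbitrary input to a PURIFY gate, $x_j\ge1/2$ gives $u_i\ge1$, and $x_j\le1/2$ gives $u_{i'}\le-1$. At least one output therefore lies in $\{0,1\}$. Fact 2 completes the proof. ∎

*Random trajectories (Remark 9).* Draw a stationary trajectory of length $m'$ from the chain in the preceding proof. Let $\hat\Omega$ and $\hat b$ be its LSTD data multiplied by $m/m'$. Their means are $\Omega$ and $b$.

The features and losses are bounded by a constant, and (C.1) restarts from the uniform distribution with constant probability at each step. Each entry of $\hat\Omega/m$ and $\hat b/m$ therefore has variance $O(1/m')$. Since $\mu/m=\kappa/n$, Chebyshev's inequality and a union bound show that all entries of $\hat\Omega-\Omega$ and $\hat b-b$ are at most $\mu\epsilon/(8n)$ in absolute value, except with probability $O(n^6/m')$.

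On this event, any solution $x$ of the sampled problem has some $v\in F(x)$ with $\|v\|_\infty\le\mu\epsilon(\|x\|_\infty+1)/8$. Inequality (C.3) holds for every $c$, and $\epsilon\le1/32$, so
$$\|x\|_\infty\le1+\tfrac1{32}\Big(8\|x\|_\infty+3+\tfrac18(\|x\|_\infty+1)\Big).$$
This gives $\|x\|_\infty\le2$. Hence $\|v\|_\infty<\delta\mu$, and $x$ is a $\delta$-solution of the original instance. ∎

## Appendix F. Proof of Theorem 10

(i) By Lemma 12(ii), $M_{\rm s}\succeq0$. All other terms of $F$ are monotone.

(ii) The graph of $F$ is a finite union of convex polyhedra. Let $w^*$ be the unique solution. Fact 4 gives $\|w-w^*\|_2\le L\|v\|_2$ for $v\in F(w)$ with $\|v\|_2\le r$.

By (A.1), $\Omega$ is invertible, and by (A.2), $v-\Omega w$ is bounded on the graph of $F$. Hence $\|w-w^*\|_2\le L'(1+\|v\|_2)$ on the whole graph, for some $L'$. The two bounds together give $\|w-w^*\|_2\le L''\|v\|_2$ with $L'':=\max\{L,L'(1+1/r)\}$. By the Cauchy–Schwarz inequality, (2) holds with $\varpi=2L''$.

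For the converse, note that the graph of $F+b$ does not depend on $b$. Write it as a finite union of convex polyhedra $\Gamma_j$, and let $Y_j$ be the projection of $\Gamma_j$ onto the second factor. Almost every $b$ avoids the boundaries of all $Y_j$.

For such $b$, suppose that (2) holds and that $w'\ne w^*$ is another solution. Then $(w',b)\in\Gamma_j$ for some $j$, and $b$ is interior to $Y_j$. Hence $(w'',b+v)\in\Gamma_j$ for some $w''$, where $v=-\alpha(w'-w^*)$ with $\alpha>0$ small. By convexity,
$$tv\in F\big(w'+t(w''-w')\big)\qquad\text{for }t\in[0,1].$$
Along this segment, the left-hand side of (2) is $-t\alpha\|w'-w^*\|_2^2+O(t^2)$ and the right-hand side is $O(t^2)$. This is a contradiction for small $t$.

(iii) Take a Boolean formula in conjunctive normal form with $r$ variables. For $x_1\in\mathbb R$, put
$$t_1:=4x_1-1,\qquad t_{j+1}:=\min\{2t_j,\,2-2t_j\}.$$
Give the $j$th variable the score $t_j-1/2$, and give its negation the score $1/2-t_j$. Let $\psi(x_1)$ be the minimum over the clauses of the largest score in the clause. Define the linear circuit
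$$f(x_1):=\min\{2^{r+2}\psi(x_1)-1,\ t_1,\ 1-t_1\}.$$
Apply Lemma 16 to $f$, and then Proposition 15 in case (B) with $d=2p$. The resulting instance lies in $\mathscr C_q$.

*Unsatisfiable formulas.* If $\psi(x_1)>0$ at some point, the signs of the scores yield a satisfying assignment. Hence $\psi\le0$ and $f\le-1$ everywhere. Condition (5a) forces $x_1=0$, and (5b) determines the other coordinates. The solution is unique, so the weak MVI holds by (ii).

*Satisfiable formulas.* The map $t_j\mapsto t_{j+1}$ sends each open half of $(0,1)$ affinely onto $(0,1)$. Every sign pattern of $(t_j-1/2)_{j\le r}$ therefore occurs for $t_1$ in some open dyadic interval of length $2^{-r}$. At the midpoint of that interval, $t_j$ is an odd multiple of $2^{j-r-2}$, so $|t_j-1/2|\ge2^{-r-1}$.

Choosing the pattern of a satisfying assignment shows that $f$ is positive at some point of $(1/4,1/2)$. Also, $f(0)<0$ and $f(1/4)\le0$. For every sufficiently small $\alpha\ge0$, the following statements thus hold.

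- With $c_1$ replaced by $c_1+\alpha$, system (5) has a solution with $x_1=0$.
- With $c_1$ replaced by $c_1-\alpha$, it has a solution with $x_1\in[1/4,1/2]$, at a point where $\Lambda f(x_1)=\alpha$.

Taking $\alpha=0$ shows that the solution is not unique.

Let $\alpha>0$ and $\alpha':=\mu\vartheta\epsilon\alpha$. By (6), the first statement gives $\alpha'e_1\in F(w)$ with $w_1=0$, and the second gives $-\alpha'e_1\in F(w')$ with $w_1'\ge1/4$. If (2) held, it would follow that
$$\tfrac14-\tfrac12\varpi\alpha'\le w_1^*\le\tfrac12\varpi\alpha'.$$
This is impossible for small $\alpha$. Hence the weak MVI fails for every $w^*$ and every $\varpi$.

Both the weak MVI and uniqueness are therefore equivalent to unsatisfiability of the formula. ∎
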